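# Hyper-Reduction of Pointwise State Constraints in Heat-Convection Control: A Lifted Construction and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Reduced-order models for the boundary control of a heat equation with convection have few state variables, but a pointwise temperature bound still contributes one inequality per mesh node. We ask how many linear inequalities per time instant enforce such a bound up to a tolerance $\eta$. Consider a polygonal room with piecewise constant boundary coefficients and a flow that is piecewise analytic along the wall. On its wall, $O(\eta^{-1/2})$ sensor points suffice, and under an approximate controllability condition no system without auxiliary variables does better. With auxiliary variables, $\exp(C(\log\log\frac1\eta)^2)$ inequalities suffice. For constant bounds, a Slater point, a stationary flow and an initial state produced by the room itself, this yields a complete reduced problem of that size per time instant. Its solution is exactly feasible and $O(\eta)$-optimal. In contrast, if the bound acts on a set of dimension two or three, then under the controllability condition every linear system needs a positive power of $1/\eta$ inequalities, whatever auxiliary variables it uses. The construction rests on an exact description, by $(k\log n)^{O(\log k)}$ inequalities, of the polynomials of degree $k\ge2$ that are nonnegative at $n$ equidistant points.

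## 1 Introduction

This paper concerns the problem of keeping the temperature of a room within prescribed bounds at minimal heating cost. Mechelli and Volkwein [15] treat it by an active set strategy combined with proper orthogonal decomposition (POD), with a view to model predictive control. Their reduced linear systems are solved 100 times faster than the full ones, whereas the whole algorithm gains a factor between three and six. One part of their problem is not reduced at all: the state constraint, and with it the artificial control and the active sets, remains on the finite element mesh. We study how far this part can be compressed.

Reduced models for inequality constraints usually retain selected points or project the multiplier onto a cone with few generators; see [2, 10]. Numerical evidence from contact mechanics shows that such cones can converge slowly [13]. For state-constrained heat transfer, reference spaces have recently been reused within an active set solver [11]. In convex optimization there is another device: auxiliary variables can lower the number of inequalities drastically, as for the disc in [1]; see also [12]. Systems with such variables are called *lifted*.

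Our results for the number of inequalities at tolerance $\eta$ are the following.

| Dimension $\nu$ of the constrained set | Without auxiliary variables | With auxiliary variables |
|---|---|---|
| $\nu=1$ (wall of a planar room) | of exact order $\eta^{-1/2}$ | at most $\exp(C(\log\log\frac1\eta)^2)$ |
| $\nu=2,3$ | at least $c\eta^{-\nu/2}$ | at least $c_\beta\eta^{-\beta}$ for all $\beta<\frac{\nu-1}4$ |

The upper bounds need the piecewise analyticity of Assumption 2, which the geometry and the switching flow of [15] satisfy. The lower bounds need the controllability of Assumption 3, which we verify for almost every box with one heater, no flow and a uniform Robin coefficient.

For constant bounds the maximum principle confines the constraint to the wall. In a planar room we therefore obtain a feasible, nearly optimal control from a quadratic problem with very few constraints per time instant (Theorem 4.2). For a rising lower bound, the type used in [15], this reduction fails. With a stationary flow and under Assumption 3, a power of $1/\eta$ is then unavoidable even in the plane (Corollary 5.1).

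Two ingredients are statements about polyhedra.

- Theorem 3.1 gives the cyclic polytope with $n$ equidistant parameters in dimension $k$ a lifted description of size $(k\log n)^{O(\log k)}$. The best earlier bound known to us is $O(\log n)^{\lfloor k/2\rfloor}$, due to Bogomolov, Fiorini, Maksimenko and Pashkovich [3]. It exceeds $n$ in the regime $k\sim\log n$ used here.
- Lemma 5.2 shows that the logarithmic approximation of [1] has no analogue for semidefinite $3\times3$ matrices. The earlier impossibility results known to us concern matrices of growing size [4, 7] or exact second-order cone representations [6].

Section 2 states the problem and defines the systems that we count. Section 3 treats nonnegative polynomials. The reduced problem is built in Section 4, the lower bounds are proved in Section 5, and Section 6 concludes. Constants $c,C>0$ may change from line to line and never depend on $\eta$, which is always assumed sufficiently small.

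## 2 The optimal control problem

### 2.1 The state equation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain whose boundary $\Gamma$ is the disjoint union of $\Gamma_{\mathsf c}$ and $\Gamma_{\mathsf{out}}$. Put $Q=(0,T)\times\Omega$, $H=L^2(\Omega)$ and $V=H^1(\Omega)$. We use the model of [15] without distributed source:

$$
\begin{aligned}
y_t-\lambda\Delta y+v\cdot\nabla y&=0&&\text{in }\Omega,\\
\lambda\partial_ny+\gamma_{\mathsf c}y&=\gamma_{\mathsf c}\textstyle\sum_{i=1}^mu_i(t)b_i&&\text{on }\Gamma_{\mathsf c},\\
\lambda\partial_ny+\gamma_{\mathsf{out}}y&=\gamma_{\mathsf{out}}y_{\mathsf{out}}(t)&&\text{on }\Gamma_{\mathsf{out}}.
\end{aligned}\tag{1}
$$

**Assumption 1** *We have $\lambda>0$, $\gamma_{\mathsf c},\gamma_{\mathsf{out}}\ge0$, $b_i\in L^\infty(\Gamma_{\mathsf c})$ and $v\in L^\infty((-1,T)\times\Omega;\mathbb R^d)$.*

This assumption is in force throughout. For bounded data, (1) has a unique bounded weak solution, which obeys the maximum principle. After the initial time it is Hölder continuous up to $\Gamma$; see [14, Chapter VI].

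In predictive control the room has been running before the current horizon begins. We therefore let $\mathcal Y$ be the set of all states $y(t)$, $0\le t\le T$, of solutions on $(-1,T)$ with $|y(-1)|,|u_i|,|y_{\mathsf{out}}|\le1$. The value one is only a normalization. The Hölder estimate provides $\alpha\in(0,1)$ with

$$\|y\|_{C^\alpha(\bar\Omega)}\le C\qquad\text{for all }y\in\mathcal Y.\tag{2}$$

### 2.2 The state-constrained optimization problem

Let $\mathcal U=L^2(0,T;\mathbb R^m)$ and $\mathcal U_{\mathsf{ad}}=\{u\in\mathcal U\mid u_{\mathsf a}\le u\le u_{\mathsf b}\}$, where $|u_{\mathsf ai}|,|u_{\mathsf bi}|\le1$. Fix $|y_{\mathsf{out}}|\le1$. Let the initial state $y_\circ$ be the value at $t=0$ of one of the solutions defining $\mathcal Y$. Then every admissible control produces states in $\mathcal Y$.

For constants $y_{\mathsf a}<y_{\mathsf b}$ with $y_{\mathsf a}\le y_\circ\le y_{\mathsf b}$ and weights $\sigma_i>0$, we consider

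$$\min_{u\in\mathcal U_{\mathsf{ad}}}J(u)=\frac12\sum_{i=1}^m\sigma_i\|u_i\|^2_{L^2(0,T)}\quad\text{s.t.}\quad y_{\mathsf a}\le y\le y_{\mathsf b}\ \text{ in }\bar Q.\tag{P}$$

This is the economic problem of [15] with constant bounds and without regularization. By the maximum principle, the state constraint holds in $\bar Q$ as soon as it holds on $[0,T]\times\Gamma$.

### 2.3 Linear tests

**Definition 1.** A *linear test of size $M$* is a system of $M$ affine inequalities and finitely many affine equations in $(y,a,\xi)\in C(\bar\Omega)\times\mathbb R\times\mathbb R^N$, where $N$ is arbitrary. It *accepts* $(y,a)$ if it has a solution $\xi$. It is *direct* if it has neither auxiliary variables $\xi$ nor equations.

Let $D=\Gamma$ or $D=\bar\Omega$. The test has *accuracy $\eta$ on $D$* for a set of states if, for all $y$ in this set and all $a\in\mathbb R$,

$$\min_Dy\ge a+\eta\ \Longrightarrow\ (y,a)\text{ is accepted}\ \Longrightarrow\ \min_Dy\ge a.\tag{3}$$

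*Remark 2.1.* Constraints at selected points, local averages and reduced multiplier cones all give direct tests. An upper bound is tested through $(-y,-y_{\mathsf b})$. Replacing the state constraint by any linear test, direct or not, leaves a convex quadratic problem with linear constraints. ♢

## 3 A lifted description of nonnegative polynomials

We write $[n]=\{0,\dots,n-1\}$.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For all integers $k,L\ge1$ there are*

$$M\le(2kL)^{C\log_2(2k)}$$

*functions $\phi_1,\dots,\phi_M:[2^L]\to[0,\infty)$ such that a real polynomial $p$ of degree at most $k$ is nonnegative on $[2^L]$ if and only if*

$$p=\sum_{i=1}^M\xi_i\phi_i\ \text{ on }[2^L]\qquad\text{for some }\xi_1,\dots,\xi_M\ge0.\tag{4}$$

The proof writes $p$ as a telescoping sum of periodic piecewise polynomials. Each piece has at most half as many nearby zeros as $p$, or is almost constant. Telescoping over dyadic scales goes back to the folding constructions of [1, 3, 12]. We also borrow hashing modulo a small prime [8] and the distinction between heavy and light branches of a tree [19].

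*Proof.* Clearly (4) implies nonnegativity. For the converse we use an induction on the number of zeros near the grid. Zeros are complex and counted with multiplicity.

For $n=2^l$, $0\le l\le L$, we define two classes of real polynomials of degree at most $k$ that are nonnegative on $[n]$. Both contain the zero polynomial by convention.

- $\mathcal N(n,r)$ consists of those with at most $r$ zeros in the disc $|z|\le40k^2n$.
- $\mathcal Z(n)$ consists of those with no zero in the disc $|z|\le2kn$.

Let $M(r)$ be the least number such that, for each such $n$, some $M(r)$ nonnegative functions on $[n]$ generate a convex cone containing $\mathcal N(n,r)\cup\mathcal Z(n)$. We have to estimate $M(k)$.

*Step 1: No nearby zeros.* A nonzero $p\in\mathcal Z(n)$ has the form

$$p(x)=p(0)\Big(1+\sum_{i=1}^kc_i(x/n)^i\Big),\qquad p(0)>0,\qquad\sum_i|c_i|\le\Big(1+\frac1{2k}\Big)^k-1<1.$$

Hence it is a nonnegative combination of the functions $1\pm(x/n)^i$. Since $\mathcal N(n,0)\subset\mathcal Z(n)$, we get $M(0)\le2k$.

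*Step 2: Cells and weights.* Let $1\le r\le k$ and $s=\lfloor r/2\rfloor$. Take

$$p=c\prod_i(\,\cdot-\zeta_i)\in\mathcal N(n,r)\setminus\mathcal N(n,s).$$

For $0\le j\le l$ put $n_j=2^{-j}n$, $h_j=40k^2n_j$ and

$$S_j(z)=|c|\prod_i\max\{|z-\zeta_i|,h_j\},\qquad z\in\mathbb C.$$

Every factor is 1-Lipschitz and at least $h_j$. With $\kappa=e^{1/20}$, so that $\kappa^2<2$, this gives

$$S_j(z)\le\kappa S_j(z')\qquad\text{if }|z-z'|\le2kn_j.\tag{5}$$

A *block* of level $j$ is a set $I=x_I+[n_j]$ with $x_I\in n_j\mathbb Z$, and $x_I/n_j$ is its *index*. For $j<l$ it is the parent of two blocks of level $j+1$. A *cell* is a block contained in $[n]$. We call a cell $I$ of level $j$

- *heavy* if more than $s$ zeros lie in the disc $D_I=\{|z-x_I|\le h_j\}$;
- *marked* if some zero lies in the disc $|z-x_I|\le20h_j$.

Each of these discs is contained in the corresponding disc of the parent. So parents of heavy cells are heavy, and parents of marked cells are marked. The cell $[n]$ is heavy and marked, and $D_{[n]}$ contains at most $r$ zeros. Define

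$$\tau_j=\max\{S_j(x_I)\mid I\text{ heavy of level }j\},\qquad\theta_I=\min\Big\{1,\frac{\tau_j}{S_j(x_I)}\Big\},$$

where $\max\emptyset=0$ and, in the second formula, $I$ is any cell of level $j$. Heavy cells have $\theta_I=1$.

*Step 3: Four inequalities.* Let $I$ be a cell of level $j+1$ with parent $I'$, and let $E_I$ be the disc $|z-x_I|\le2kn_{j+1}$. If $\tau_j>0$, then:

- (a) $\tau_{j+1}\le\kappa2^{-s-1}\tau_j$;
- (b) $\theta_I\le\theta_{I'}$;
- (c) $|\theta_Ip|<\tau_j$ on $E_I$;
- (d) $|\theta_{I'}p|>\tau_{j+1}$ on $E_I$, provided $I$ is not marked.

If $I$ is heavy, at least $s+1$ factors of $S_{j+1}(x_I)$ are half of those of $S_j(x_I)$. Thus $S_{j+1}(x_I)\le\kappa2^{-s-1}S_j(x_{I'})$ by (5). As $I'$ is heavy, (a) follows.

Claim (b) is trivial if $I'$ is heavy. Otherwise at most $s$ factors change at $x_{I'}$, so that

$$S_j(x_{I'})\le2^sS_{j+1}(x_{I'})\le\kappa2^sS_{j+1}(x_I).$$

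Together with (a) this gives $\tau_{j+1}/S_{j+1}(x_I)\le\frac{\kappa^2}2\,\tau_j/S_j(x_{I'})$, which proves (b).

On $E_I$ we have $|\theta_Ip|\le\theta_IS_{j+1}\le\kappa\tau_{j+1}<\tau_j$, which is (c).

For (d) put $x=x_{I'}$. All zeros have distance at least $9h_j$ from $x$. We first show that $S_j(x)\ge\tau_j$. Let $I''$ be a heavy cell of level $j$, and set $x''=x_{I''}$ and $X=|x-x''|/h_j$. Then $X\ge8$. The factors of the quotient $S_j(x)/S_j(x'')$ fall into three groups.

- At least $s+1$ zeros lie in $D_{I''}$. Each contributes at least $X-1\ge7X/8$.
- At most $r-s-1\le s$ further zeros lie in $D_{[n]}$. Each contributes at least $(1+X/9)^{-1}\ge4/X$.
- The zeros outside $D_{[n]}$ together contribute at least $(1-(40k^2-1)^{-1})^k\ge1/2$.

The quotient is therefore at least $\frac12(7X/8)^{s+1}(4/X)^s>1$. Hence $S_j(x)\ge\tau_j$ and $\theta_{I'}S_j(x)=\tau_j$. On $E_I$ we have $|p|=S_j$ and $|z-x|\le2kn_j$. So (5) and (a) give $|\theta_{I'}p|\ge\tau_j/\kappa>\tau_{j+1}$.

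*Step 4: Periodization.* On each level there are at most $k(1600k^2+1)$ marked cells. They have at most $K=3202k^3$ children. We choose a prime $P$ such that, on every level, these children have pairwise incongruent indices modulo $P$.

This is possible with a small prime. Altogether there are fewer than $K^2L$ index differences to consider, and each has fewer than $L$ prime factors. So one of the first $N=K^2L^2$ primes works, and $P\le N^2$.

Let $F_j:\mathbb Z\to[0,\infty)$ be the $Pn_j$-periodic function that equals $\theta_Ip$ on each marked cell $I$ of level $j$, and equals $\tau_j$ on every block of level $j$ whose index is not congruent to that of a marked cell. It is well defined by the choice of $P$. Since $F_0=p$ on $[n]$,

$$p=\sum_{j=0}^{l-1}(F_j-F_{j+1})+F_l\qquad\text{on }[n].\tag{6}$$

We claim that on each block $I$ of level $j+1$, the difference $F_j-F_{j+1}$ is a translate by $x_I$ of an element of $\mathcal N(n_{j+1},s)\cup\mathcal Z(n_{j+1})$. If $\tau_j=0$, both functions vanish. So let $\tau_j>0$, and let $I'$ be the parent of $I$.

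Suppose first that the index of $I'$ is congruent to that of a marked cell. Both functions have the period $Pn_j$, so we may assume that $I'$ is itself marked.

- If $I$ is marked, the difference is $(\theta_{I'}-\theta_I)p$. For heavy $I$ it vanishes. Otherwise it belongs to the class $\mathcal N(n_{j+1},s)$ by (b).
- If $I$ is not marked, its index is not congruent to that of a marked cell, by the choice of $P$. The difference is $\theta_{I'}p-\tau_{j+1}$. It belongs to the class $\mathcal Z(n_{j+1})$ by (d) and because $p\ge0$ on $I$.

In the remaining case $F_j=\tau_j$ on $I$. The difference is then the constant $\tau_j-\tau_{j+1}$, or a copy of $\tau_j-\theta_{I_0}p$ on a marked cell $I_0$ of level $j+1$. It belongs to the class $\mathcal Z(n_{j+1})$ by (a) or (c). This proves the claim.

*Step 5: Counting.* The function $F_j-F_{j+1}$ has the period $2Pn_{j+1}$. By the claim it is a nonnegative combination of the functions

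$$x\mapsto\mathbf 1\big[\lfloor x/n_{j+1}\rfloor\equiv i\ (\mathrm{mod}\ 2P)\big]\;\phi(x\bmod n_{j+1}),$$

where $0\le i<2P$ and $\phi$ runs through the $M(s)$ generators on $[n_{j+1}]$. The function $F_l$ is a nonnegative combination of the indicators of the residue classes modulo $P$.

These functions depend on $p$ only through $P$. Collecting them for the first $N$ primes, and adding the generators of $\mathcal N(n,s)\cup\mathcal Z(n)$, we infer from (6) that

$$M(r)\le M(s)+N\big(2N^2L\,M(s)+N^2\big)\le4N^3L\,M(\lfloor r/2\rfloor).$$

Starting from $r=k$, we reach $r=0$ after at most $\log_2(2k)$ steps. Since $4N^3L\le(2kL)^C$, the theorem follows. □

*Remark 3.1.* The equations in (4) involve $M+k+1$ unknowns, so at most $M+k+1$ of them need to be kept. Moreover, (4) is a nonnegative factorization of the slack matrix of the cyclic polytope $\operatorname{conv}\{(x,\dots,x^k)\mid x\in[2^L]\}$. By [20], this polytope is the projection of a polytope with at most $M$ facets. A general grid $[n]$ is the union of two grids whose length is a power of two, which at most doubles $M$. ♢

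## 4 Reduced-order modeling in a planar room

### 4.1 Regularity along the wall

**Assumption 2** *The domain $\Omega\subset\mathbb R^2$ is a polygon. There is a finite set $\Sigma\subset\Gamma$ containing its corners such that, with $\rho(x)=\operatorname{dist}(x,\Sigma)$:*

1) *Each component of $\Gamma\setminus\Sigma$ lies in $\Gamma_{\mathsf{out}}$ or in $\Gamma_{\mathsf c}$. In the second case all $b_i$ are constant on it.*

2) *There are $c_0,C_0>0$ such that, for all $x\in\Gamma\setminus\Sigma$ and $j\ge0$,*
$$|\partial_{\mathsf t}^jv|\le C_0^{j+1}j!\,\rho(x)^{-j}\quad\text{in }(-1,T)\times\big(\Omega\cap B(x,c_0\rho(x))\big),$$
*where $\partial_{\mathsf t}$ is the derivative in the direction of the edge through $x$.*

No regularity of $v$ is required in time or away from the wall. The fields in [15, Section 6] are constant in space on polygonal zones. They are covered by adding to $\Sigma$ the ends of the heaters and the points where the zone boundaries meet $\Gamma$.

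**Lemma 4.1.** *Let Assumption 2 hold. Then $|\partial_{\mathsf t}^jy(x)|\le C^{j+1}j!\,\rho(x)^{-j}$ for all $y\in\mathcal Y$, $x\in\Gamma\setminus\Sigma$ and $j\ge0$.*

*Proof.* We use the classical method of nested domains. Rescale a backward half-cylinder of radius $c\rho(x)$ to $Q_1$, where $Q_r=(-r^2,0]\times\{|x|<r,\ x_2>0\}$. After rescaling, $|\partial_1^jv|\le C_1^{j+1}j!$. The Robin coefficient is a bounded constant, and the boundary datum is a bounded function of time alone.

Let $w$ solve $w_t-\lambda\Delta w+v\cdot\nabla w=F$ with the homogeneous Robin condition on $x_2=0$. The local $W^{2,1}_q$ estimates with $q>4$ [14, Chapter VII] and scaling give

$$\|\nabla w\|_{L^\infty(Q_{r-h})}\le C_2\big(h^{-1}\|w\|_{L^\infty(Q_r)}+h\|F\|_{L^\infty(Q_r)}\big)\tag{7}$$

for $\frac14\le r-h<r\le1$.

Let $Y(t,x_2)$ solve the heat equation on the half-line with the boundary condition of $y$ and $Y(-1)=0$. By the maximum principle, $Y$ and $\partial_2Y$ are bounded. Applying (7) to $y-Y$ bounds $\nabla y$ on $Q_{3/4}$.

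Difference quotients show inductively that $\partial_1^jy$, $j\ge1$, solves the problem with the homogeneous Robin condition and

$$F=-\sum_{i=1}^j\binom ji\,\partial_1^iv\cdot\nabla\partial_1^{j-i}y.$$

Fix $j_*\ge1$, and put $h=1/(2j_*)$ and $N_j=h^j\|\nabla\partial_1^jy\|_{L^\infty(Q_{3/4-jh})}$ for $j\le j_*$. Since $\binom jii!\,h^i\le1$, estimate (7) yields

$$N_j\le C_2\Big(N_{j-1}+\sum_{i=1}^jC_1^{i+1}N_{j-i}\Big).$$

Hence $N_j\le A^{j+1}$ with $A$ independent of $j_*$. So $|\partial_1^{j_*+1}y|\le A^{j_*+1}(2j_*)^{j_*}$ on $Q_{1/4}$. Scaling back gives the claim. □

### 4.2 Tests for the wall temperature

**Theorem 4.1.** *Let Assumption 2 hold. For the set $\mathcal Y$ there are the following tests of accuracy $\eta$ on $\Gamma$.*

1) *A direct test consisting of at most $C\eta^{-1/2}$ point constraints.*

2) *A linear test in which the numbers of inequalities, equations and auxiliary variables are at most*
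$$M_\eta=\exp\big(C(\log\log\tfrac1\eta)^2\big).$$
*It involves $y$ only through its values at $O(\log^2\frac1\eta)$ nodes on $\Gamma$. Property (3) persists if these values carry errors of size at most $\eta^2$.*

*Proof.* By (2) there is $\rho_0=c\eta^{1/\alpha}$ such that every $y\in\mathcal Y$ varies by at most $\eta/4$ over distances up to $2\rho_0$. We use a geometric mesh, as in $hp$ approximation [18]. Cover $\{x\in\Gamma\mid\rho(x)\ge\rho_0\}$ by segments $I$ whose lengths are a small fixed multiple of $\rho_I=\operatorname{dist}(I,\Sigma)$. Boundedly many segments are needed for each dyadic range of $\rho_I$, so there are $O(\log\frac1\eta)$ in total.

1) On $I$ the oscillation of $y$ is at most $C\rho_I^\alpha$, and $|\partial_{\mathsf t}^4y|\le C\rho_I^{-4}$. The interpolation inequality for derivatives gives $|\partial_{\mathsf t}^2y|\le C\rho_I^{\alpha/2-2}$. Hence piecewise linear interpolation at $2+C\rho_I^{\alpha/4}\eta^{-1/2}$ equidistant points has error at most $\eta/2$ on $I$. The constraints $y\ge a+\eta$ at all these points satisfy (3). Summation over $I$ gives the stated number.

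2) Let $p_I$ interpolate the possibly perturbed values of $y$ at the $k+1$ Chebyshev nodes of $I$. If $|I|/\rho_I$ is small enough, Lemma 4.1 bounds the error for exact values by $C2^{-k}$. The Lebesgue constant is $O(\log k)$. Thus some $k=O(\log\frac1\eta)$ ensures

$$|p_I-y|\le\eta/4\quad\text{on }I.$$

Place $2^L$ equidistant points with spacing at most $\rho_0$ on each $I$, where $L=O(\log\frac1\eta)$. The test demands that $p_I-a-\eta/2$ be nonnegative at these points, and expresses this demand in the form (4). The coefficients of this polynomial are affine in $a$ and the nodal values. The bound on the size follows from Theorem 3.1 and Remark 3.1.

If $\min_\Gamma y\ge a+\eta$, the test accepts. If it accepts, then $y\ge a+\eta/4$ at all grid points. Every point of $\Gamma$ is within $2\rho_0$ of one of them, so $y\ge a$ on $\Gamma$. □

### 4.3 The reduced problem

By a *reduced model* we mean a family of continuous affine maps $\mathcal U\ni u\mapsto y^\ell(t)\in C(\bar\Omega)$, $0\le t\le T$, such as a POD Galerkin model with continuous basis functions. With the test of Theorem 4.1, part 2), we consider

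$$\min_{u\in\mathcal U_{\mathsf{ad}}}J(u)\quad\text{s.t.}\quad(y^\ell(t),y_{\mathsf a})\text{ and }(-y^\ell(t),-y_{\mathsf b})\text{ are accepted for all }t.\tag{$\mathrm P^\ell$}$$

**Theorem 4.2.** *Let Assumption 2 hold. Suppose that the state of some $u^\circ\in\mathcal U_{\mathsf{ad}}$ satisfies $y_{\mathsf a}+\delta_\circ\le y\le y_{\mathsf b}-\delta_\circ$ on $[0,T]\times\Gamma$, where $\delta_\circ>0$. Let $\bar u$ solve (P), and put $\sigma=\min_i\sigma_i$.*

1) *Suppose that $|y^\ell(t)-y(t)|\le\eta^2$ at the nodes of the test, for all $t$ and all $u\in\mathcal U_{\mathsf{ad}}$. Then $(\mathrm P^\ell)$ has a unique solution $\bar u^\ell$. It is feasible for (P), and*
$$\frac\sigma2\|\bar u^\ell-\bar u\|^2_{\mathcal U}\le J(\bar u^\ell)-J(\bar u)\le\frac\eta{\delta_\circ}\,J(u^\circ).$$

2) *If $v$ does not depend on time, there is such a model whose dependence on $u$ is given by $O(\log^2\frac1\eta)$ linear ordinary differential equations. Then $(\mathrm P^\ell)$ has $O(M_\eta)$ variables and constraints per time instant.*

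*Proof.* 1) Projections of polyhedra are closed and convex. Hence the feasible set of $(\mathrm P^\ell)$ is closed and convex. By the second implication in (3) and the maximum principle, it is contained in the feasible set of (P). By the first implication it contains

$$\Big(1-\frac\eta{\delta_\circ}\Big)\bar u+\frac\eta{\delta_\circ}\,u^\circ.$$

This gives existence, uniqueness and, by convexity of $J$, the right inequality. The left one follows from the strong convexity of $J$ and the optimality of $\bar u$.

2) We apply quadrature to a contour integral, following [9]. Let $A:V\to V'$ be the operator of (1), and let $B_i\in V'$ be the functional $\varphi\mapsto\gamma_{\mathsf c}\int_{\Gamma_{\mathsf c}}b_i\varphi\,\mathrm ds$. By Gårding's inequality, $w=w_i(\zeta)=(\zeta+A)^{-1}B_i$ is holomorphic in a sector $|\arg(\zeta-\omega)|<\vartheta$ with $\omega\ge1$ and $\vartheta>\pi/2$. There the trace inequality gives

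$$|\zeta|\,\|w\|_H^2+\|w\|_V^2\le C\|w\|_H^{1/2}\|w\|_V^{1/2}.$$

It follows that $\|w\|_V\le C|\zeta|^{-1/4}$ and $\|w\|_H\le C|\zeta|^{-3/4}$.

The Hölder estimate for elliptic Robin problems on Lipschitz domains [16] gives $\|w\|_{C^{\alpha'}(\bar\Omega)}\le C(1+|\zeta|\,\|w\|_H)\le C|\zeta|^{1/4}$ for some $\alpha'>0$. In the plane, $V$ embeds into every $L^q(\Omega)$ with $q<\infty$. Interpolation with large $q$ therefore yields $\|w\|_{C(\bar\Omega)}\le C|\zeta|^{-1/8}$.

The impulse response of the $i$-th heater is

$$\frac1{2\pi\mathrm i}\int e^{\zeta t}w_i(\zeta)\,\mathrm d\zeta,\qquad\zeta=\omega+1+re^{\pm\mathrm i\vartheta'},\quad r\ge0,$$

with $\pi/2<\vartheta'<\vartheta$. Within distance $c(1+r)$ of this contour, the integrand is holomorphic with values in $L^1(0,T;C(\bar\Omega))$, and its norm is at most $C(1+r)^{-9/8}$.

Truncate the contour at $r=C\eta^{-16}$. Split the rest into $O(\log\frac1\eta)$ segments whose lengths are a small multiple of $1+r$, and use $O(\log\frac1\eta)$ Gauss points on each. This gives sums $\sum_qe^{\zeta_qt}\psi_{iq}$ with $O(\log^2\frac1\eta)$ terms and error at most $\eta^2/m$ in $L^1(0,T;C(\bar\Omega))$. With the uncontrolled state $\hat y$, the required model is

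$$y^\ell=\hat y+\operatorname{Re}\sum_{i,q}c_{iq}\psi_{iq},\qquad\dot c_{iq}=\zeta_qc_{iq}+u_i,\qquad c_{iq}(0)=0.\qquad\square$$

*Remark 4.1.* As in [15], the uncontrolled state $\hat y$ is part of the data. Here only its nodal values enter. The matrices of the test do not depend on $t$, $y_\circ$, $y_{\mathsf{out}}$ or the bounds, so they can be reused in every step of a predictive control loop. ♢

## 5 Lower bounds

### 5.1 A controllability condition

Let $D=\Gamma$ or $D=\bar\Omega$, and let $\nu\in\{1,2,3\}$ be its dimension. Denote by $\mathcal R$ the space of final states $y(T)$ for $y_\circ=0$, $y_{\mathsf{out}}=0$ and $u\in C_c^\infty(0,T;\mathbb R^m)$. Let $\mathcal R_1\subset\mathcal Y$ be the subset reached with $|u_i|\le1$. We prove the lower bounds for this smaller set, so that they are caused by the heaters alone. Some hypothesis is needed, since the heaters might have no effect.

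**Assumption 3** *There is a closed flat $\nu$-dimensional ball $U\subset D$, whose relative interior is open in $D$, such that:*

1) *All elements of $\mathcal R$ are smooth on $U$, and one of them is positive on $D$.*

2) *For every $k$, each smooth function with compact support in the relative interior of $U$, extended by zero, is a limit of elements of $\mathcal R$ in the norm $\|\cdot\|_{C(D)}+\|\cdot\|_{C^k(U)}$.*

**Proposition 5.1.** *Let $\Omega=\prod_{i=1}^d(0,L_i)$, $v=0$ and $\gamma_{\mathsf c}=\gamma_{\mathsf{out}}>0$. Let there be one heater, with $b_1=1$ on $\Gamma_{\mathsf c}=\prod_{i<d}(0,l_i)\times\{0\}$. For almost all lengths $L_i$ and $l_i<L_i$, Assumption 3 holds for both choices of $D$.*

*Proof.* The normalized eigenfunctions $\varphi_n$ of the Robin operator $A$ are products of one-dimensional ones. The eigenvalues are $\lambda_n=\sum_i\mu_{n_i}(L_i)$. For $j\ne j'$ the analytic function $\mu_j-\mu_{j'}$ is nonzero and tends to zero at infinity, so it is not constant. Hence the $\lambda_n$ are distinct for almost all $L_i$. Likewise $\beta_n=\int_{\Gamma_{\mathsf c}}\varphi_n\,\mathrm ds\ne0$ for all $n$ and almost all $l_i$.

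The space $\mathcal R$ lies in the domain $X_s$ of $A^s$ for every $s$. If $F\in X_s'$ annihilates $\mathcal R$, then $\sum_nF(\varphi_n)\beta_ne^{-\lambda_nt}=0$ on $(0,T)$. Uniqueness of Dirichlet series gives $F=0$. So $\mathcal R$ is dense in $X_s$. For large $s$ the space $X_s$ embeds into $C^k(\bar\Omega)$, because the $\varphi_n$ are products of trigonometric functions.

Now $X_s$ contains the first eigenfunction, which is positive on $\bar\Omega$, and it contains $C_c^\infty(\Omega)$. This settles $D=\bar\Omega$.

For $D=\Gamma$ take $U$ inside the face $x_d=L_d$. Let $\chi(x_d)$ be smooth, vanish near $0$, and equal a multiple of the first one-dimensional eigenfunction near $L_d$, with $\chi(L_d)=1$. For smooth $\varphi$ supported in $U$, the product $\varphi(x_1,\dots,x_{d-1})\chi(x_d)$ lies in $X_s$ and has trace $\varphi$. □

From now on the center of $U$ is the origin, and $U$ is identified with a ball in $\mathbb R^\nu$.

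**Lemma 5.1.** *Let Assumption 3 hold, and let $k\ge2$ be even. There is a linear map $q\mapsto\psi[q]\in\mathcal R$ on the polynomials of degree at most $k$ such that $q$ is the $k$-th Taylor polynomial of $\psi[q]|_U$ at $0$. There is also $\psi_0\in\mathcal R$ with $k$-th Taylor polynomial $|x|^k$ and $\psi_0\ge c|x|^k$ on $D$.*

*Proof.* The Taylor map has dense range in a finite-dimensional space, so it has a linear right inverse $\psi[\cdot]$.

Let $\psi_+\in\mathcal R$ be positive on $D$. Let $0\le\chi\le1$ be a smooth cutoff inside $U$ that equals one near $0$. Then $\varphi=(1-\chi)\psi_++\chi|x|^k$ satisfies $\varphi\ge2c|x|^k$ on $D$, and it is a limit of elements of $\mathcal R$ in the norm of Assumption 3. Corrections by $\psi[\cdot]$ that tend to zero give the approximants the Taylor polynomial $|x|^k$. By Taylor's theorem on $U$ and uniform convergence on $D\setminus U$, they eventually differ from $\varphi$ by at most $c|x|^k$. □

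### 5.2 Direct tests

**Theorem 5.1.** *Let Assumption 3 hold. Every direct test of accuracy $\eta$ on $D$ for $\mathcal R_1$ has size at least $c\eta^{-\nu/2}$.*

*Proof.* We reduce the claim to the classical packing argument for polytopes that approximate a curved body; cf. [5]. Use Lemma 5.1 with $k=2$. For a small $\kappa_1>0$ and small $z\in\mathbb R^\nu$, the states $y_z=\kappa_1(\psi_0+\psi[z\cdot x])$ lie in $\mathcal R_1$.

Their minimum over $D$ is attained at the unique critical point near $0$. By the implicit function theorem, $\mu(z)=\min_Dy_z$ is smooth, with Hessian $-\frac{\kappa_1}2I$ at $z=0$. Thus $\mu$ is strongly concave on a fixed ball.

Each pair $(y_z,\mu(z)+\eta)$ violates some inequality of the test. If the pairs for $z$ and $z'$ violate the same one, so does their midpoint. By (3),

$$\mu\Big(\frac{z+z'}2\Big)<\frac{\mu(z)+\mu(z')}2+2\eta,$$

and hence $|z-z'|\le C\sqrt\eta$. The ball contains $c\eta^{-\nu/2}$ points at larger mutual distances, and each of them needs its own inequality. □

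### 5.3 Arbitrary linear tests

The next lemma follows the pattern of corruption arguments in communication complexity [4, 17]: a nonnegative product cannot distinguish two nearby distributions of its arguments. Here this property comes from the smoothing of the Radon transform. Let $B\subset\mathbb R^\nu$ be the ball $|x|\le1/2$, and let $\mathbb S$ be the unit sphere.

**Lemma 5.2.** *Let $\nu\in\{2,3\}$ and $0<\delta\le1/64$. Suppose that Borel functions $f_i:B\to[0,\infty)$ and $g_i:\mathbb S\times[-1,1]\to[0,\infty)$ satisfy*

$$\Big|\sum_{i=1}^Mf_i(x)g_i(\theta,s)-(\theta\cdot x-s)^2\Big|\le\delta\qquad\text{for all }x,\theta,s.\tag{8}$$

*Then $M\ge c\,\delta^{-(\nu-1)/4}$.*

*Proof.* For $0\le t\le1/2$, let $\mathbb E_tF$ be the mean of $F(x,\theta,\theta\cdot x+t)$ over $B\times\mathbb S$.

Let $f$ and $g$ be complex functions bounded by one, and extend $f$ by zero. Let $Rf(\theta,s)$ be the integral of $f$ over the hyperplane $\theta\cdot x=s$. Then

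$$\mathbb E_t(fg)=c\iint Rf(\theta,s-t)\,g(\theta,s)\,\mathrm ds\,\mathrm d\theta.$$

The Fourier transform of $Rf(\theta,\cdot)$ at $\varrho$ is $\hat f(\varrho\theta)$. Plancherel's theorem and polar coordinates give

$$\|Rf(\cdot,\cdot-t)-Rf\|^2_{L^2}=C\int_{\mathbb R^\nu}|\hat f(\omega)|^2\,\frac{|e^{\mathrm it|\omega|}-1|^2}{|\omega|^{\nu-1}}\,\mathrm d\omega\le Ct^{\nu-1},$$

where we used $\nu-1\le2$. By the Cauchy–Schwarz inequality,

$$|\mathbb E_t(fg)-\mathbb E_0(fg)|\le Ct^{(\nu-1)/2}.\tag{9}$$

To apply this to unbounded factors, put $\Phi(r)=r/(1+r)^2$. The map $\tau\mapsto\Phi(e^\tau)$ is a Schwartz function. Hence there is $W\in L^1(\mathbb R)$ with

$$\Phi(r)=\int_{\mathbb R}r^{\mathrm i\varrho}\,W(\varrho)\,\mathrm d\varrho\qquad\text{for }r\ge0,$$

where $0^{\mathrm i\varrho}=0$. Set $r_i=f_ig_i/(17\delta)$. Each $r_i^{\mathrm i\varrho}$ is a product to which (9) applies. Therefore

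$$\Big|\mathbb E_t\sum_i\Phi(r_i)-\mathbb E_0\sum_i\Phi(r_i)\Big|\le CMt^{(\nu-1)/2}.\tag{10}$$

Choose $t=4\sqrt\delta$. For $s=\theta\cdot x+t$, condition (8) gives $\frac{15}{17}\le\sum_ir_i\le1$. Since $\Phi(r)\ge r/4$ on $[0,1]$, the first mean in (10) is at least $\frac{15}{68}$. For $s=\theta\cdot x$ we have $\sum_i\Phi(r_i)\le\sum_ir_i\le\frac4{68}$. Thus $\frac{11}{68}\le CM\delta^{(\nu-1)/4}$. □

**Theorem 5.2.** *Let Assumption 3 hold with $\nu\in\{2,3\}$, and let $0<\beta<(\nu-1)/4$. Every linear test of accuracy $\eta$ on $D$ for $\mathcal R_1$ has size at least $c_\beta\eta^{-\beta}$, regardless of its numbers of equations and auxiliary variables.*

*Proof.* Fix an even $k\ge4$ with $(1-\frac2k)\frac{\nu-1}4\ge\beta$. Let $\mathcal Q$ be the cube of polynomials of degree at most two on $\mathbb R^\nu$ with coefficients in $[-2,2]$. It is defined by at most 20 inequalities. With the functions of Lemma 5.1, put

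$$y_q=\kappa_1\big(\psi_0+\kappa_2\psi[q]\big),\qquad q\in\mathcal Q.$$

We have $|\psi[q]-q|\le C|x|^k$ on $U$ and $|\psi[q]|\le C|x|^k$ on $D\setminus U$. So we can fix $\kappa_2>0$ such that $y_q\ge0$ on $D$ whenever $q\ge0$. Then we fix $\kappa_1>0$ such that all $y_q$ lie in $\mathcal R_1$, with controls $u_q$ that depend affinely on $q$.

Consider a test of size $M$. Insert $y=y_q$ and $a=-\eta$, and add the condition $q\in\mathcal Q$. This defines a polyhedron $\Pi$ in the variables $(q,\xi)$, given by equations and by inequalities $G_i(q,\xi)\ge0$, $1\le i\le M+20$. By (3) it has two properties.

- (i) Every nonnegative $q\in\mathcal Q$ has a lift $(q,\xi(q))\in\Pi$.
- (ii) For every $x\in D$, the affine inequality $y_q(x)+\eta\ge0$ is valid on $\Pi$.

We pass to a nonnegative factorization as in [4, 20]. By (ii) and Farkas' lemma there are numbers $\tilde f_i(x)\ge0$ with

$$y_q(x)+\eta=\tilde f_0(x)+\sum_{i=1}^{M+20}\tilde f_i(x)\,G_i(q,\xi)\qquad\text{on }\Pi.\tag{11}$$

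The lift and the multipliers can be chosen as semialgebraic functions of $q$ and of the coefficients of the valid inequality. They are then Borel functions of $q$ and $x$.

Let $h=\eta^{1/k}$. For $(\theta,s)\in\mathbb S\times[-1,1]$ take $q(x)=(\theta\cdot x-hs)^2$, which is a nonnegative element of $\mathcal Q$. For $x\in B$,

$$\frac{y_q(hx)+\eta}{\kappa_1\kappa_2h^2}=(\theta\cdot x-s)^2+O\big(\eta^{1-2/k}\big).$$

By (i) and (11), the left side is a sum of $M+21$ nonnegative products as in (8). Lemma 5.2 gives $M+21\ge c\eta^{-(1-2/k)(\nu-1)/4}$, which proves the theorem. □

Both lower bounds use only a finite-dimensional affine family of controls. They therefore remain valid if the test depends affinely on the control itself, for example through a POD state $y^\ell(T)$. For a rising bound, coupling different time instants does not help either.

**Corollary 5.1.** *Let $v$ be independent of time, and let Assumption 3 hold for $D=\bar\Omega$. Take $y_\circ=0$, $y_{\mathsf{out}}=0$ and the lower bound $y_{\mathsf a}(t)=t-T$. For every $0<\beta<(d-1)/4$ there is a polytope of smooth controls with $|u_i|\le1$, independent of $\eta$ and of dimension at most ten, with the following property.*

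*Suppose that a finite affine system in $(u,\xi)$ accepts all controls in this polytope with $y\ge y_{\mathsf a}$ in $\bar Q$, and none that violates this bound by more than $\eta$. Then it has at least $c_\beta\eta^{-\beta}$ inequalities.*

*Proof.* Take the controls $u_q$, $q\in\mathcal Q$, from the previous proof. The derivative $y_t$ solves (1) with the control $\dot u_q$. After decreasing $\kappa_1$ we therefore have $|y_t|\le1$, and consequently

$$\min_{\bar Q}(y-y_{\mathsf a})=\min_{\bar\Omega}y_q.$$

The system thus defines a polyhedron with the properties (i) and (ii), and the same argument applies. □

*Remark 5.1.* Suppose that the projection of a polyhedron with $M$ inequalities contains all positive semidefinite $3\times3$ matrices of trace at most two, and contains only matrices $X\succeq-\delta I$. Apply Farkas' lemma to the valid inequalities $(x,1)^\top X(x,1)+2\delta\ge0$, $x\in B$, at the matrices $X=(\theta,-s)(\theta,-s)^\top$. Lemma 5.2 gives $M+1\ge c\delta^{-1/4}$. For $2\times2$ matrices, $O(\log\frac1\delta)$ inequalities suffice by [1]. ♢

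## 6 Conclusions

Under Assumptions 2 and 3, a temperature bound on the wall of a planar room needs a number of direct inequalities of exact order $\eta^{-1/2}$, however small the reduced state space is. Auxiliary variables lower this number to $\exp(C(\log\log\frac1\eta)^2)$. Under Assumption 3, a bound on a set of dimension two or three needs a power of $1/\eta$ in every linear formulation.

The upper bounds are asymptotic, and the constants of Theorem 3.1 are far too large for a mesh of the size used in [15]. They count constraints per time instant and say nothing about the number of time steps or of active set iterations. We do not know whether the exponent $O(\log k)$ in Theorem 3.1 can be replaced by a constant, or whether the exponent $(\nu-1)/4$ in Theorem 5.2 is sharp.
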